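# How Large Are Sufficient Reasons for GNNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient reason for a prediction on an $n$-vertex graph is a set of facts about the graph that forces the same prediction on every $n$-vertex graph satisfying them. We ask how the size of a smallest such reason can grow with $n$, in the worst case over a class defined in the counting logic $\mathrm C_2$. The familiar examples have rates $1$, $n$ and $n^2$. We prove that the first gap is real: on each residue class modulo a computable period, the size is bounded or at least linear, and one can decide which. The same argument shows that the Łoś–Tarski theorem, which fails for first-order logic on finite graphs, holds there for $\mathrm C_2$. The second gap does not exist. Bounded message-passing GNNs attain $\Theta(n^\alpha)$ for every rational $\alpha\in[1,2]$, the rate $\Theta(n\log^* n)$, and superlinear rates below $n\,h(n)$ for every computable, nondecreasing, unbounded $h$. Whether a class has reasons of linear size is $\Sigma^0_2$-complete.

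## 1 Introduction

Anonymous (2027) explains a prediction of a graph neural network (GNN) by a *sufficient reason*, a set of positive and negative facts that determines the prediction among graphs of the same size. That work tests the notion on $\mathrm C_2$ properties of ten-vertex graphs. It observes that some properties have reasons of a size independent of $n$, while others need a fact about every vertex. We ask which growth rates are possible.

One would expect three. A sentence with two variables seems to call for a few witnesses, for a few facts per vertex, or for a constant fraction of all pairs. Moreover, the cardinalities that $\mathrm C_2$ can enforce are semilinear (Kopczyński & Tan, 2015), so there is no apparent source for a quantity such as $\sqrt n$.

This expectation is wrong. Color the vertices as cities, roads and probes. Reject a graph if every road touches exactly two cities, exactly one city touches a probe, and that city is a *hub*, meaning that it shares a road with every other city. Now take a valid road map with isolated probes. It is accepted, and a reason must exclude every edge between a hub and a probe. Any two hubs need a road of their own, so the largest possible number of hubs is of order $\sqrt n$. The reason then needs order $n^{3/2}$ facts. Each rejected completion singles out just one hub, but a reason has to defeat all of them together.

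We make three contributions. (1) No rate lies strictly between constant and linear, and boundedness is decidable (Section 4). (2) Every $\mathrm C_2$ sentence preserved under extensions of finite graphs is equivalent on them to an existential sentence (Section 4). (3) Above linear size, all rational exponents occur, there is no computable gap, and linear size is undecidable (Section 5).

## 2 Preliminaries

Graphs are nonempty, simple and undirected, and finite unless stated otherwise. They carry finitely many unary predicates, and the *color* of a vertex is the set of predicates it satisfies. We write $G\subseteq H$ if $G$ is an induced subgraph of $H$, and then call $H$ an *extension* of $G$.

The logic $\mathrm C_2$ is first-order logic with two variables and the quantifiers $\exists^{\ge t}$. A set $\mathbb S$ of ground literals true in $G$ is a *sufficient reason* for $G\models\varphi$ if every graph on the same vertices that satisfies $\mathbb S$ also satisfies $\varphi$. The graphs satisfying $\mathbb S$ are its *completions*.

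**Theorem 2.1** (Kopczyński & Tan, 2015; see also Benedikt et al., 2026). *For a $\mathrm C_2$ sentence with unary predicates $U_1,\dots,U_m$, the vectors $(|U_1|,\dots,|U_m|)$ of its finite models form a semilinear set, which can be computed from the sentence.*

### 2.1 Graph Neural Networks

A message-passing GNN with a final readout is *bounded* if its aggregations and readout see multiplicities only up to a fixed threshold. *Modal formulas* are built from unary predicates by Boolean connectives, "at least $t$ neighbors satisfy $\alpha$", and "at least $t$ vertices satisfy $\alpha$". They form a fragment of $\mathrm C_2$.

**Theorem 2.2** (Sandrock et al., 2026, Theorem 1, after Barceló et al., 2020, and Cuenca Grau et al., 2026). *A Boolean graph classifier is computed by a bounded GNN iff it is defined by a modal sentence.*

Our gap theorem covers all of $\mathrm C_2$. Our constructions use only modal sentences, so each is realized by one GNN for all graph sizes.

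## 3 Reason Size

**Definition 3.1.** The *reason size* $R_\varphi(n)$ is the least $r$ such that every $n$-vertex model of $\varphi$ has a sufficient reason with at most $r$ literals.

A smallest reason is inclusion-minimal, so $R_\varphi$ is the best worst-case guarantee that an exact explainer can offer. Negative predictions are covered by $R_{\neg\varphi}$.

**Example 3.2.** "Some vertex has degree at least seven" has reason size at most $7$. "Some vertex is isolated" has reason size $n-1$ for $n\ge3$. "No vertex has degree at least seven" has quadratic reason size, because a reason must fix at least $n-7$ non-edges at every vertex. At $n=10$ this gives $15$ literals, close to the sizes measured by Anonymous (2027) for that class.

## 4 When Are Sufficient Reasons Bounded?

Reasons that grow at all must grow linearly. The proofs for this section and the next are in the Appendix.

**Theorem 4.1.** *For every $\mathrm C_2$ sentence $\varphi$ one can compute a period such that, on each residue class modulo that period, either $R_\varphi$ is bounded or $R_\varphi(n)=\Omega(n)$. It is decidable which case holds.*

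The period is necessary, since "every vertex has degree one" has no models of odd size. Up to the period, the criterion is simple: reasons are bounded exactly when no large model extends to a non-model. Theorem 4.1 is thus a preservation theorem, and its proof also gives the following.

**Theorem 4.2.** *If a $\mathrm C_2$ sentence is preserved under extensions of finite graphs, then it has finitely many minimal models up to isomorphism. Hence it is equivalent on finite graphs to an existential first-order sentence.*

Both proofs start from large models $G$ whose small induced subgraphs all extend to non-models. They produce a chain
$$G\subseteq N'\approx N\subseteq M'$$
of finite graphs, where $M'$ is a non-model and $\approx$ preserves $\varphi$. One of the two extensions must then turn a model into a non-model.

The natural choice for $N$ is a small piece of $G$. However, vertices on the boundary of the piece lose neighbors, and every other vertex can detect this through its edges or non-edges. We therefore surround the piece with trees that repair the boundary one quantifier at a time. The adjacencies to these trees are definable in $G$, so the same trees can also be attached to all of $G$. This yields $N'$.

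## 5 Growth Rates Above Linear

The example in the introduction is an instance of a general construction. A *frame* is a finite set with unary predicates and total unary functions. Modal formulas over frames are built from the predicates by Boolean connectives and three constructions:

- "$f(x)$ satisfies $\alpha$";
- "at least $t$ elements $y$ with $f(y)=x$ satisfy $\alpha$";
- "at least $t$ elements satisfy $\alpha$".

**Definition 5.1.** Let $\chi$ be a modal sentence over frames with an extra predicate $X$. A *solution* in a frame $A$ is a nonempty set $X\subseteq A$ with $(A,X)\models\chi$. Let $\tau(A)$ be the least size of a set that meets every solution, and let $\tau(n)=\max_{|A|\le n}\tau(A)$.

**Lemma 5.2.** *From $\chi$ one can compute a modal sentence $\varphi$ over graphs and a constant $c>0$ such that*
$$\tfrac n2\,\tau(cn)\le R_\varphi(n)\le n\,\tau(n)+O(n).$$

Each solution can impose a condition on the frame. The conditions imposed by many solutions together can force structure that no single $\mathrm C_2$ sentence forces. We first use them to make the frame large.

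**Theorem 5.3.** *For every rational $\alpha\in[1,2]$ there is a modal sentence $\varphi$ with $R_\varphi(n)=\Theta(n^\alpha)$.*

We then use them to make the solutions overlap, to an extent controlled by a counter machine.

**Theorem 5.4.**

1. *For every computable, nondecreasing, unbounded $h$ there is a modal sentence $\varphi$ with $R_\varphi(n)/n\to\infty$ and $R_\varphi(n)=O(n\,h(n))$.*
2. *There is a modal sentence $\varphi$ with $R_\varphi(n)=\Theta(n\log^*n)$.*
3. *The set of modal sentences $\varphi$ with $R_\varphi(n)=O(n)$ is $\Sigma^0_2$-complete.*

## 6 Related Work

We use the definition of Anonymous (2027), which carries prime-implicant explanations (Shih et al., 2018) over to graphs. Sandrock et al. (2026) determine the complexity of checking and finding reasons for a fixed bounded GNN. Their completions use only edges of the input graph, and their questions concern individual inputs.

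In Boolean complexity, $R_\varphi$ is the 1-certificate complexity of $\varphi$. Turán (1984) showed that every nonconstant property of uncolored graphs has sensitivity $\Omega(n)$. This gives a linear lower bound for one of the two classes, whereas Theorem 4.1 treats each class separately. Aaronson et al. (2019) proved a trichotomy for the quantum query complexity of regular languages. Section 5 rules out a comparable finite classification here.

The Łoś–Tarski theorem fails on finite structures (Tait, 1959; Dawar & Sankaran, 2020), including finite graphs (Chen & Flum, 2021). It has been recovered on restricted classes (Atserias et al., 2008; Eleftheriadis, 2024) and for local node classifiers (Wałęga & Cuenca Grau, 2026). For two variables without counting, Theorem 4.2 follows from the classical theorem and the finite model property, although the existential sentence may need more variables (Grädel & Rosen, 1999). Counting destroys the finite model property, and we know of no earlier proof for $\mathrm C_2$ on all finite graphs.

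Some of our tools are borrowed. Lemma A.2 follows the linear-algebraic model constructions of Pratt-Hartmann (2009) and Kopczyński & Tan (2015), and uses the cyclic assignment of witnesses of Grädel et al. (1997). Simulating a counter machine so that a false zero test loses tokens goes back to Dufourd et al. (1998) and Mayr (2003).

## 7 Conclusion

For a $\mathrm C_2$ class, bounded reason size is decidable and is separated from all other rates by a gap. Linear reason size has neither feature, even for bounded GNNs. These results concern exact sufficiency and classifiers defined by a single sentence. They do not cover $\varepsilon$-sufficient reasons or GNNs that compare unbounded counts.

In our examples of intermediate growth, the opposite class needs quadratically many literals. We leave open whether $\max(R_\varphi,R_{\neg\varphi})$ can lie strictly between linear and quadratic.

## A Proofs

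### A.1 Proofs for Section 4

Fix $\varphi$. Let $q\ge2$ bound its quantifier rank and $k\ge1$ its counting thresholds. The *label* $\lambda(u,w)$ of a pair of distinct vertices is $1$ for an edge and $0$ otherwise. Counting *up to $k$* replaces a number $m$ by $\min(k,m)$.

Let $c$ be a map on vertices with finite range. The *$c$-view* of $u$ consists of $c(u)$ and, for each label $e$ and value $b$, the number up to $k$ of vertices $w\ne u$ with $\lambda(u,w)=e$ and $c(w)=b$. Let $t_1$ be the color and $t_{i+1}$ the $t_i$-view. Write $G\approx H$ if each value of $t_q$ occurs equally often, up to $k$, in both graphs. By the usual induction, $t_i$ then determines the formulas of rank below $i$ with one free variable and thresholds at most $k$. So $G$ and $H$ agree on $\varphi$.

In a graph $M$, consider a vertex $u$, a label $e$ and a value $b$ of $t_{q-1}$. Suppose that $m$ vertices $w\neq u$ have $\lambda(u,w)=e$ and $t_{q-1}(w)=b$. Let $u$ *designate* $\min(k,m)$ of them. In total, $u$ designates at most a constant number $d\ge k$ of vertices.

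We say that $u$ *tolerates $e$ towards $w$* if $m\ge k$ for $b=t_{q-1}(w)$. This depends only on $e$, $t_q(u)$ and $t_q(w)$. If $u$ does not designate a vertex $w\ne u$, then it tolerates $\lambda(u,w)$ towards $w$. For a vertex set $K$, let $K^+$ consist of $K$ and all vertices designated by members of $K$.

**Definition A.1.** A graph $N$ *covers* $(M,K)$ if there are a color-preserving map $\pi:N\to M$ and a set of pairs of $N$, called *links*, with the following properties.

- **(C1)** Each vertex of $K^+$ has at most one preimage. Every pair meeting $\pi^{-1}(K)$ is a link.
- **(C2)** A link $\{x,y\}$ has $\pi x\ne\pi y$ and label $\lambda(\pi x,\pi y)$. If $\pi x$ designates $w$, then $x$ is linked to at most one preimage of $w$.
- **(C3)** If $\{x,y\}$ is not a link, then $\pi x$ and $\pi y$ tolerate its label towards each other.

An induced subgraph of $M$ is a cover in which all pairs are links.

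**Lemma A.2.** *There are computable constants $C,p$ such that every graph $M$ with $|M|>C$ has a set $K$, with $|K^+|\le C$, for which the following holds. If $N$ covers $(M,K)$, $n\ge C(|N|+1)$ and $n\equiv|M|\pmod p$, then $N\subseteq M'$ for some $n$-vertex graph $M'\approx M$.*

*Proof.* **Choosing $K$.** Call each vertex $w$ designated by $u$ a *port* of $u$. The port is *mutual* if $w$ also designates $u$, and its *sort* is $(t_q(u),\lambda(u,w),t_q(w))$. The *kind* of $u$ records $t_q(u)$ and the number of its mutual ports of each sort.

The vector that counts the vertices of $M$ by kind is *balanced*: the mutual ports of sorts $(a,e,b)$ and $(b,e,a)$ are equally many, and even in number if $a=b$. The balanced vectors are the nonnegative members of an integer lattice. They are therefore generated under addition by a computable finite set of nonzero vectors $\gamma_1,\dots,\gamma_s$. Let $|\gamma_l|$ be the sum of the entries of $\gamma_l$, and put $p=\prod|\gamma_l|$ and $H=\sum|\gamma_l|$.

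Write the vector of $M$ as $\sum m_l\gamma_l$. Put $\theta_0=2d+2$ and $\theta_{a+1}=(d+1)H\theta_a$. For some $a\le s$, no $m_l$ lies in $(\theta_a,\theta_{a+1}]$. Call $l$ *large* if $m_l>\theta_{a+1}$. There is a large $l$ once $C\ge H\theta_s$. Call a kind *common* if it occurs in some $\gamma_l$ with $l$ large, and let $K$ consist of the vertices of all other kinds.

Then $|K^+|\le\theta_{a+1}$, so every common kind occurs outside $K^+$. Each common kind also has more than $2d+2$ vertices. Hence any two common kinds, equal or not, contain a pair of vertices of which neither designates the other. Its label is tolerated in both directions.

**Vertices.** Add to $N$ a preimage of each vertex of $K^+$ that lacks one. Call the resulting $o\le|N|+|K^+|$ vertices *old*.

For a sufficiently large constant $B$, replace each large $m_l$ by the number congruent to it modulo $p$ in $[B(|N|+1),B(|N|+1)+p)$. The total size is then congruent to $n$ and, for suitable $C$, at most $n$. Raise one large coefficient in steps of $p/|\gamma_l|$ until the total is $n$.

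Realize this balanced vector by adding *new* vertices. Each is mapped by $\pi$ to a vertex of common kind outside $K^+$. All vertices inherit their color, kind and ports from their images. We take $B$ so large that each common kind has more than $2d(o+2d+2)$ new vertices.

Link each preimage of a vertex of $K$ to all other vertices, copying the labels from $M$. Conditions (C1) and (C2) still hold. A port $w$ of $x$ is *served* if $x$ is linked to a preimage of $w$. All ports from or to $K$ are now served. A link that serves a mutual port serves one at each end, so the unserved mutual ports are still balanced.

**Mutual ports.** Pair each unserved mutual port with one of the reverse sort. A pair is *bad* if its two owners are equal, are both old, or also own another pair together. Choose a pairing with the fewest bad pairs, counting a pair with equal owners twice.

Suppose that a bad pair has owners $x,y$. The kind of $x$ is common, and all mutual ports of new vertices are unserved. So more than $d(o+2d+2)$ pairs have the same sorts as this one. Among them is a pair whose owners $x',y'$ are new and are neither equal to nor paired with $x$ or $y$. Exchange partners to obtain $\{x,y'\}$ and $\{x',y\}$. These pairs are bad only if $x=y$ and $x'=y'$, and in that case two pairs with equal owners have disappeared. The count decreases in both cases, a contradiction.

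Thus no pair is bad. Give each pair of owners the label of its sort.

**Other pairs.** Split the new vertices into three cyclically ordered groups, each with more than $d$ vertices of every common kind. Treat old vertices as members of the first group. For each remaining port $w$ of a vertex $x$, choose a new vertex of the kind of $w$ in the next group, not used by another port of $x$. Give that pair the label $\lambda(\pi x,w)$. No pair is chosen from both ends. The chosen vertex tolerates the label, because $w$ does not designate $\pi x$.

Every pair that still has no label joins two common kinds. Give it a label tolerated in both directions.

In the resulting graph $M'$, every port of a vertex $x$ has its own partner, with the correct label and value of $t_{q-1}\circ\pi$. All other labels at $x$ are tolerated. So the $(t_{q-1}\circ\pi)$-view of $x$ equals the $t_{q-1}$-view of $\pi x$. Induction on $i\le q$ gives $t_i(x)=t_i(\pi x)$. Common kinds occur at least $k$ times in both graphs, and the other kinds occur equally often. Hence $M'\approx M$. ∎

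**Proposition A.3.** *Let $\mathcal M$ be a class of graphs. Let $G_1,G_2,\dots$ be graphs with $|G_i|\ge i$ such that every induced subgraph of $G_i$ on at most $i$ vertices extends to a member of $\mathcal M$. Then there are $M\in\mathcal M$ and a graph $N$ with the following properties.*

1. *For all large $n$, some $n$-vertex graph equivalent to $N$ under $\approx$ has an extension $M'\approx M$ with $|M'|\equiv|M|\pmod p$.*
2. *Infinitely many $G_i$ have extensions $N'\approx N$ of every sufficiently large size.*

*Proof.* **A limit graph.** Let $G$ be a countable elementary subgraph of a nonprincipal ultraproduct of the $G_i$, with vertex set $V=\{v_1,v_2,\dots\}$. It is infinite, and every first-order sentence true in $G$ holds in infinitely many $G_i$. Hence for each $s>C$, the graph $G[v_1,\dots,v_s]$ extends to some $M_s\in\mathcal M$. Choose its designations and the set $K$ of Lemma A.2.

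By diagonalization, pass to a subsequence on which the following are eventually constant for all $u,w\in V$: the value of $t_q(u)$ in $M_s$, membership of $u$ in $K$ and in $K^+$, and whether $u$ designates $w$. Call the limiting value of $t_q(u)$ $\sigma(u)$. From now on, designation, tolerance, $K$ and $K^+$ refer to these limits. The set $K^+$ is finite. A finite cover of $(G,K)$ in this sense covers $M_s$, with its own set $K$, for all large $s$ in the subsequence.

**Levels.** For $0\le j\le q$ we define maps $b_j,c_j$ on $V$ with finite range, sets $W_j(u)$, and a finite set $P_j$.

- The map $b_0$ is the color, and $b_j$ is the $c_{j-1}$-view in $G$. This also defines $b_{q+1}$. A *$j$-class* is a class of vertices with equal values of $b_j$ and $\sigma$.
- The set $W_j(u)$ consists of the vertices designated by $u$ and, if $j\ge1$, witnesses for the counts in $b_j(u)$. Its size is bounded independently of $u$.
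- Choose a set $Q_D$ of $2k$ vertices in each infinite $j$-class $D$. Let $P_j$ contain $K^+$, all finite $j$-classes, all $Q_D$, and $W_j(r)$ for all $r\in Q_D$. If $j\ge1$, it also contains $P_{j-1}$ and all vertices designated by members of $P_{j-1}$.
- The map $c_j$ refines $b_j$ by giving each vertex of $P_j$ its own value.

The map $\sigma$ is used only to choose the sets $P_j$. So all $b_j$ and $c_j$ are first-order definable in $G$ with parameters from $P_q$.

Call a label $e$ *$j$-safe for $u$ towards $w$* if $u$ tolerates it towards $w$ and, when $j\ge1$, $u$ has label $e$ to at least $k$ vertices with the $c_{j-1}$-value of $w$. A $j$-safe label is $i$-safe for all $i\le j$. If $w\notin W_j(u)\cup\{u\}$, then $\lambda(u,w)$ is $j$-safe for $u$ towards $w$.

**Default labels.** Let $1\le j\le q$ and $u\notin P_j$, so that the $j$-class $D$ of $u$ is infinite. We define a label $\delta_j(u,w)$ for every $w\in V$.

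- If $w\in P_{j-1}$, take $\lambda(u,w)$. All of $D$ has this label to $w$, so it is $j$-safe for $w$ towards $u$.
- If $w\in P_j\setminus P_{j-1}$, the $(j-1)$-class $D'$ of $w$ is infinite. Since the witness sets have bounded size, there are distinct $u'\in D$ and $w'\in D'\setminus P_{j-1}$ with $w'\notin W_j(u')$ and $u'\notin W_{j-1}(w')$. Take $\lambda(u',w')$. It is $j$-safe for $u$ towards $w$, and $(j-1)$-safe for $w$ towards $u$.
- If $w\notin P_j$, take the majority label between $w$ and $Q_D$, with ties resolved to $0$. It is $j$-safe for $w$ towards $u$, because it occurs at least $k$ times. It is $j$-safe for $u$ towards $w$, because $w$ lies in no $W_j(r)$ with $r\in Q_D$.

Consequently:

- **(D1)** For fixed $u$, the label $\delta_j(u,w)$ depends only on $b_{j+1}(w)$.
- **(D2)** If $w\notin P_{j-1}$, it is $j$-safe for $u$ towards $w$.
- **(D3)** If $i\le j$ and $w\notin P_i$, it is $i$-safe for $w$ towards $u$.

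**Two graphs.** For $w\notin P_j$, define a finite tree $T(w,j)$. Each node $x$ has a *layer* and an image $\pi x\in V$, whose color it takes. The root has layer $j$ and image $w$. A node of layer $l\ge2$ with image $u$ has one child of layer $l-1$ for each vertex of $W_l(u)\setminus P_{l-1}$, except the image of its own parent. The child has that vertex as its image. Thus images in layer $l$ lie outside $P_l$.

Choose a finite set $Y\supseteq P_q$ in which each value of $c_q$ occurs as often as in $V$, up to $k$. Fix $w_0\notin P_1$. For $Z\in\{Y,V\}$, the graph $N(Z)$ has the following vertices.

- The *base vertices* are the members of $Z$. They have layer $q+1$ and are their own images.
- For each $u\in Z$ and $w\in W_q(u)\setminus Z$ there is a *hanging tree*, generated like $T(w,q)$ but with $u$ as the parent of its root. It is a copy of $T(w,q)$ with at most one branch at the root omitted.
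- There are $k+1$ free copies of $T(w,q)$ for every $w\in\bigcup_{u\in Y}W_q(u)\setminus Y$, and $k+1$ free copies of the one-node tree $T(w_0,1)$.

The *position* of a node is the node of $T(w,q)$ or $T(w_0,1)$ that it copies. Both graphs have the same positions, and each position occurs in at least $k+1$ trees.

The vertices *close to* a node of layer $j$ are its parent, its children and the base vertices in $P_{j-1}$. The vertices close to a base vertex are its children and all other base vertices. In both cases $\pi$ is injective on them.

A pair $\{x,y\}$ is a link if one of its members is close to the other, and it then gets the label $\lambda(\pi x,\pi y)$. Any other pair consists of a node $x$ of some layer $j$ and a vertex $y$ of layer at least $j$ with $\pi y\notin P_{j-1}$. It gets the label $\delta_j(\pi x,\pi y)$. If the layers are equal, $x$ is taken to be a member whose image comes first in $V$. Note that the links from layer $j$ to $P_{j-1}$ also agree with $\delta_j$.

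**$N(Y)$ is a cover.** Condition (C1) holds because $K^+\subseteq P_0$. Condition (C3) follows from (D2) and from (D3) with $i=j-1$. For (C2), recall that $\pi$ is injective on close vertices. The only further links at a vertex join a base vertex $u\in P_{j-1}$ to nodes of layer $j$. Their images lie outside $P_j$, so $u$ does not designate them.

**$N(Y)\approx N(V)$.** We prove two claims by induction on $1\le i\le q$. Both compare vertices across the two graphs as well as within each.

- **(A$_i$)** For $x$ of layer at least $i$, the value $t_i(x)$ depends only on $c_i(\pi x)$.
- **(B$_i$)** For a node $x$, the value $t_i(x)$ depends only on its position.

Both are clear for $i=1$. Let $i\ge2$.

For (A$_i$), put $u=\pi x$. The vertices close to $x$ have layer at least $i-1$. The map $\pi$ sends them injectively, with their labels to $x$ preserved, onto a superset of $W_l(u)$ for some $l\ge i$. Their counts by label and $c_{i-1}\circ\pi$, up to $k$, are therefore those recorded in $b_i(u)$. By (A$_{i-1}$), their contribution to $t_i(x)$ is determined by $c_i(u)$. For the remaining vertices there are two cases.

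If $u\in P_i$, then $c_i(u)$ identifies $u$, and $x$ is the base vertex $u$. The remaining vertices are nodes. Each position contributes at least $k$ of them, with the same label to $x$ in both graphs. By (B$_{i-1}$), the contributions agree.

If $u\notin P_i$, each position of layer $j<i$ contributes at least $k$ nodes $y$ with label $\delta_j(\pi y,u)$. By (D1) and (B$_{i-1}$), this contribution is determined by $c_i(u)$. A remaining vertex $y$ of layer at least $i$ has a label that is $i$-safe for $u$ towards $\pi y$, by (D2) or (D3). So $x$ already has $k$ close vertices with that label and, by (A$_{i-1}$), with the value $t_{i-1}(y)$. Thus $y$ changes no count. This proves (A$_i$).

For (B$_i$), it remains to treat a node $x$ of layer $j<i$. It is not the root of a hanging tree, so its position determines the positions of its parent and children. Each position contains at least $k$ further nodes, whose label to $x$ is determined by the two positions. Claim (B$_{i-1}$) therefore determines the contribution of all nodes. For a base vertex, $c_q$ determines its label to $x$ by (D1), and its value of $t_{i-1}$ by (A$_{i-1}$). By the choice of $Y$, the base vertices contribute equally in both graphs.

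Claims (A$_q$) and (B$_q$), together with the choice of $Y$, give $N(Y)\approx N(V)$.

**Conclusion.** Put $N=N(Y)$, and let $M$ be some $M_s$ that it covers. The copies of $T(w_0,1)$ are at least $k+1$ mutual twins. Adding more of them preserves both the $\approx$-class and the cover conditions. Lemma A.2 now gives (1).

The graph $N(V)$ has no hanging trees. It is $G$ together with finitely many nodes, whose neighborhoods in $G$ are definable with parameters by (D1). Consider the statement that, for some values of the parameters, these definitions produce an extension that is $\approx N$. It is a first-order sentence true in $G$, so it holds in infinitely many $G_i$. Adding twins gives (2). ∎

**Theorem A.4** (Theorem 4.1 restated). *On each residue class modulo a computable period, $R_\varphi$ is bounded or $\Omega(n)$, and it is decidable which.*

*Proof.* Call $n$ *fragile* if some $n$-vertex model $A$ of $\varphi$ has an extension $B\models\neg\varphi$ with $|B|\equiv n\pmod p$. Mark $A$ and its complement by unary predicates and relativize $\varphi$ to $A$. By Theorem 2.1, the fragile sizes form a computable, eventually periodic set. Take a period that is a multiple of $p$. In each residue class, either almost all sizes are fragile or finitely many are, and we can decide which.

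Let $n>C$ be fragile, as witnessed by $A\subseteq B$. Suppose that a set of literals true in $A$ mentions $s$ vertices, where $C(s+1)\le n$. By Lemma A.2, the subgraph on these vertices extends to an $n$-vertex graph that is $\approx B$. This is a completion violating $\varphi$. Hence $R_\varphi(n)\ge(n/C-1)/2$.

Now suppose that $R_\varphi$ is unbounded on the residue class of $r$. Choose models $G_i$, with sizes in this class, that have no sufficient reason mentioning at most $i$ vertices. They satisfy the hypothesis of Proposition A.3 when $\mathcal M$ consists of the non-models of size congruent to $r$ modulo $p$. If $N\models\varphi$, then (1) makes all large sizes in the class fragile. Otherwise, (2) makes infinitely many of the sizes $|G_i|$ fragile. So $R_\varphi$ is bounded on every class with finitely many fragile sizes. ∎

**Theorem A.5** (Theorem 4.2 restated). *A $\mathrm C_2$ sentence $\varphi$ preserved under extensions of finite graphs has finitely many minimal models, and is equivalent on finite graphs to an existential sentence.*

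*Proof.* Suppose there are minimal models $G_i$ with $|G_i|>i$. Apply Proposition A.3 with $\mathcal M$ the class of non-models. Preservation and (2) give $N\models\varphi$. Preservation and (1) then give $M\models\varphi$, a contradiction. The existential sentence says that one of the finitely many minimal models occurs as an induced subgraph. ∎

### A.2 Proofs for Section 5

**Lemma A.6** (Lemma 5.2 restated). *From $\chi$ one can compute a modal $\varphi$ and $c>0$ with $\frac n2\tau(cn)\le R_\varphi(n)\le n\tau(n)+O(n)$.*

*Proof.* Suppose that frames have $m$ functions. Encode a frame $A$ by taking its elements as vertices and adding, for each element $a$ and function $f$, a path of length three from $a$ to $f(a)$. Its two inner vertices get the colors $(f,1)$ and $(f,2)$. The encoding has $(2m+1)|A|$ vertices and $3m|A|$ edges. Being an encoding is a condition on the color of each vertex and on its numbers of neighbors of each color.

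Add a color for *probes*. Let $\varphi$ be the negation of the conjunction of three statements:

1. the vertices other than probes induce an encoding of a frame $A$;
2. exactly one probe is adjacent to an element of $A$;
3. the set $X$ of elements adjacent to a probe satisfies $\chi$.

This is modal, since a forward or backward step along $f$ becomes three steps along edges.

For the upper bound, let $G\models\varphi$ and fix all unary literals. If (1) fails, fix all pairs at one offending vertex. Otherwise fix the edges of the encoding. By the edge count, every completion that satisfies (1) encodes the same frame. There are now three cases.

- At least two probes have neighbors in $A$. Fix two edges that show this.
- Exactly one probe has neighbors in $A$. Fix all pairs at that probe. Every completion satisfying (1) and (2) then has the same set $X$ as $G$, and so violates (3).
- No probe has a neighbor in $A$. Fix the non-edges between all probes and a smallest set meeting every solution.

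In each case no completion satisfies (1)–(3), and at most $n\tau(n)+O(n)$ literals are fixed.

For the lower bound, put $c=1/(4m+2)$. Encode a frame $A$ with $|A|\le cn$, and add isolated probes to reach $n$ vertices. This is a model of $\varphi$ with at least $n/2$ probes. Joining any one probe to the elements of any solution produces a non-model. So for each probe, a sufficient reason fixes its non-edges to at least $\tau(A)$ elements. ∎

**Theorem A.7** (Theorem 5.3 restated). *Every rational exponent in $[1,2]$ is attained by a modal sentence.*

*Proof.* The sentence $\forall x\,P(x)$ has exponent $1$. Let $\alpha=1+a/b$ with $1\le a\le b$. Use frames with functions $\mathrm{par}$ and $\mathrm{tag}$, and with predicates for the depths $0,\dots,b$. A *child* of $x$ is an element $y$ of positive depth with $\mathrm{par}(y)=x$. Call an element $u$ *good* if every element of depth below $b$ has exactly one child with tag $u$.

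Let $\chi$ state the following.

- The depth predicates are disjoint, and exactly one element has depth $0$.
- The parent of an element of depth $j\ge1$ has depth $j-1$.
- $X$ consists of a single element $z$, which has depth $a$.
- The tags of $z,\mathrm{par}(z),\dots,\mathrm{par}^{a-1}(z)$ are good.

Each of these $a$ tags is singled out by a modal formula in $X$, so $\chi$ is modal.

Suppose that $A$ has a solution and $g$ good elements. For each $j\le b$, exactly $g^j$ elements of depth $j$ are reached from the root through good tags. Thus there are exactly $g^a$ solutions, all singletons, and $|A|\ge g^b$. This gives $\tau(A)\le|A|^{a/b}$.

Conversely, the complete $g$-ary tree of depth $b$, with $g$ further elements as tags, has size $O(g^b)$ and $g^a$ solutions. So $\tau(n)=\Theta(n^{a/b})$, and Lemma 5.2 applies. ∎

For Theorem 5.4 we use *token programs*. Such a program has finitely many states and finitely many *bins*, including Pool and Store. Each instruction leads from one state to another. It either *moves* one token of the program's choice from a specified bin to another, or *pours* all tokens of a specified bin into another. Programs are nondeterministic, and all tokens start in Pool.

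Let $s(g)$ be the largest number of tokens that can be in Store at once in a run with $g$ tokens. We assume that $s(g)\ge1$ for $g\ge1$. By symmetry, every set of $s(g)$ tokens can be brought into Store.

**Lemma A.8.** *From a token program one can compute a sentence $\chi$ with two properties. Every frame $A$ with a solution has $\tau(A)\le\lceil g/s(g)\rceil$ for some $1\le g\le|A|$. For every $g\ge1$, some frame $A$ of size $2^{O(g)}$ has $\tau(A)\ge g/s(g)$.*

*Proof.* The sentence requires each element to have exactly one role: a token, a *stage* with a state, a *record* with a bin, or a *step* with an instruction. Functions assign a token and a stage to each record. They also assign a source, a target and a token to each step. Say that $u$ is *in bin $\beta$ at $z$* if some record with bin $\beta$ points to $u$ and $z$.

Call a token $u$ *good* if the following hold.

1. Exactly one stage is marked as initial. It has the initial state, and $u$ is in Pool there.
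2. For every stage $z$ and every pour instruction leaving its state, some step has that instruction and source $z$. For every move instruction leaving its state whose source bin holds $u$ at $z$, some step has that instruction, source $z$ and token $u$.
3. The target of every step is a stage with the new state of the step's instruction. If $u$ is in a bin at the source, then at the target it is in the bin to which the step sends it. Here a move acts on the token of the step, and unaffected tokens stay in their bins.

Let $\chi$ also say that $X$ contains exactly one token $u$, that $u$ is good, and that $X$ contains every stage at which $u$ is in Store. This is modal, because $X$ singles out $u$.

Suppose that $A$ has $g\ge1$ good tokens. By induction on its length, every run on these tokens is traced by a sequence of stages, with each good token in its correct bin. Indeed, (2) supplies the next step, and (3) applies to every good token. Additional records do no harm, since no instruction tests a bin for emptiness. Hence for any $s(g)$ good tokens, a single stage belongs to all their solutions. This gives $\tau(A)\le\lceil g/s(g)\rceil$.

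Conversely, take $g$ tokens and one stage for each reachable configuration, with exactly the true records and steps. This frame has size $2^{O(g)}$, and all its tokens are good. It has one minimal solution per token, and no element lies in more than $s(g)$ of them. ∎

Consider a deterministic counter machine, with increments and with decrements that branch on zero. Let $F(j)\in\mathbb N\cup\{\infty\}$ be the supremum of the sum of its counters during the run on input $j$, which is given in the first counter. Put
$$J(t)=\min\{j:F(j)\ge t\}.$$
Then $J$ is nondecreasing and $J(t)\le t$. It is unbounded iff every $F(j)$ is finite.

**Lemma A.9.** *From the machine one can compute a modal sentence $\varphi$ such that, for large $n$,*
$$\tfrac n4\,J(\lfloor\log\log n\rfloor)\le R_\varphi(n)\le 2nJ(n)+O(n).$$

*Proof.* Use the bins Pool, Store and Trash, and one bin for each counter. The program repeats the following round.

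1. Any number $j\ge0$ of times, move a token from Pool to Trash and a token from Store to the first counter.
2. Simulate the machine from its first instruction for any number of steps. An increment takes a token from Store, and a decrement returns one. The zero branch may always be taken, but it pours the tested counter into Trash.
3. Pour Store into Trash, pour all counters into Store, and move one token from Pool to Store.

Call a token *live* if it is in Store or in a counter. A round that starts with $t$ live tokens ends with at most $t+1$. If it ends with $t+1$, then no live token was discarded. The simulation was then faithful and the counters reached the sum $t$, so $j\ge J(t)$. Conversely, $j=J(t)$ suffices: simulate faithfully until the sum first equals $t$.

A round takes $j+1$ tokens from Pool. The least number of tokens needed to have $t$ of them in Store is therefore
$$L(t)=\sum_{i<t}\bigl(J(i)+1\bigr),\qquad\text{and so}\qquad s(g)=\max\{t:L(t)\le g\}.$$
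Since $L(1)=1$, Lemma A.8 applies.

For $s=s(g)$ we have $g<L(s+1)\le 2s\,(J(g)+1)$. Thus $\tau(n)\le2J(n)+2$.

For the lower bound, take $g=L(2t)$. Then $s(g)=2t$ and $tJ(t)\le g\le3t^2$. So some frame of size $2^{O(t^2)}$ has $\tau\ge J(t)/2$. For $t=\lfloor\log\log n\rfloor$, this size is $o(n)$. Lemma 5.2 gives both bounds. ∎

**Theorem A.10** (Theorem 5.4 restated). *Modal sentences attain (1) superlinear reason size $O(n\,h(n))$ for every computable, nondecreasing, unbounded $h$, and (2) reason size $\Theta(n\log^*n)$. (3) Having reason size $O(n)$ is $\Sigma^0_2$-complete.*

*Proof.* We apply Lemma A.9 to three machines.

For (1), take a machine that on input $j$ computes in a counter the least $t$ with $h(t)>j$. It always halts, so $J(t)\to\infty$. Also $F(h(n))>n$, so $J(n)\le h(n)$.

For (2), compute a tower of $j$ twos by repeated doubling, keeping the sum of the counters within a constant factor of the result. Then both $J(n)$ and $J(\lfloor\log\log n\rfloor)$ equal $\log^*n+O(1)$.

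For (3), the value $R_\varphi(n)$ is computable from $\varphi$ and $n$, so the condition $\exists c\,\forall n\;R_\varphi(n)\le cn$ is $\Sigma^0_2$. For hardness, take any machine and add a counter that is incremented at every step. Then $F(j)=\infty$ iff the machine diverges on $j$. Hence $R_\varphi(n)=O(n)$ iff $J$ is bounded, which holds iff the machine diverges on some input. The latter problem is $\Sigma^0_2$-complete. ∎
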